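\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks[4] \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\title{Blow-up rate of the minimal norm at the waiting time for heat equations with power absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We steer the solution of $y_t-\triangle y+|y|^{p-1}y=\chi_\omega u$, $p>1$, into a ball of $L^2(\Omega)$ centered at the origin, using controls in $L^\infty(0,T;L^2(\Omega))$. The control region is a finite union of separated interior sets, each star-shaped with respect to a ball. The initial state lies in $H^1_0\cap L^\infty$, and its $L^2$-norm outside $\omega$ exceeds the radius of the target. The target then cannot be reached before a waiting time $T_*>0$. In one space dimension we prove that the minimal norm is comparable to $(T-T_*)^{-\beta}$ as $T\downarrow T_*$, where $\beta=\frac32+\frac2{p-1}$, and that the minimal time under a large control bound $M$ exceeds $T_*$ by an amount comparable to $M^{-1/\beta}$. The upper bounds hold in every dimension. In dimensions two and three, for smooth $\omega$, we obtain power lower bounds with a possibly smaller exponent.
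\end{abstract}

\section{Introduction}
Let $\Omega$ be a bounded, connected and smooth open set in $\mathbb{R}^N$, and let $\chi_\omega$ be the characteristic function of an open set $\omega\subset\Omega$. We fix $p>1$ and $r>0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(\Omega)$, and put $\mathcal U=L^\infty(\mathbb{R}^+;L^2(\Omega))$. For $u\in\mathcal U$, let $y(\cdot;u)$ be the solution of
\begin{equation}\label{eq}
\begin{cases}
y_t-\triangle y+f(y)=\chi_\omega u&\mbox{in }\Omega\times\mathbb{R}^+,\\
y=0&\mbox{on }\partial\Omega\times\mathbb{R}^+,\\
y(0)=y_0&\mbox{in }\Omega,
\end{cases}
\qquad f(y)=|y|^{p-1}y .
\end{equation}
The minimal time and minimal norm problems are
\vskip 5pt
\noindent$(TP)_M\qquad \tau(M)=\inf\{T>0:\ \|y(T;u)\|\le r\mbox{ for some $u$ with }\|u\|_{\mathcal U}\le M\}$;
\vskip 5pt
\noindent$(NP)_T\qquad \alpha(T)=\inf\{\|u\|_{\mathcal U}:\ \|y(T;u)\|\le r\}$,
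\vskip 5pt
\noindent with $\inf\emptyset=+\infty$. The uncontrolled equation is dissipative, so $\tau$ is finite and both functions are nonincreasing.

Yu \cite{Yu} studied these problems for $C^1$ nonlinearities with $f(y)y\ge0$ and $|f'|\le L$. He proved that $\tau$ and $\alpha$ are inverse to each other and that $\tau(M)\to0$ as $M\to\infty$. The nonlinearity in (\ref{eq}) satisfies the sign condition but not the bound on $f'$, and the \emph{waiting time}
$$
T_*=\lim_{M\to\infty}\tau(M)=\inf\{T>0:\ \alpha(T)<+\infty\}
$$
can be positive. We ask what it costs to come close to this time: how fast does $\alpha(T)$ grow as $T\downarrow T_*$?

Our assumptions are the following.
\vskip 5pt
\noindent$(A_1)$ $\omega$ is the union of finitely many nonempty open sets $\omega_j$ whose closures are pairwise disjoint and contained in $\Omega$. Each $\omega_j$ is star-shaped with respect to every point of some open ball (for instance, $\omega_j$ is convex).
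\vskip 5pt
\noindent$(A_2)$ $y_0\in H^1_0(\Omega)\cap L^\infty(\Omega)$ and $\|y_0\|_{L^2(\Omega\setminus\omega)}>r$.
\vskip 5pt
\noindent Neither a sign nor a symmetry is imposed on $y_0$ or on the controls. Set
$$
q=\frac{2}{p-1},\qquad \beta=q+\frac32 .
$$

\begin{theorem}\label{main}
Assume $(A_1)$ and $(A_2)$. Then $T_*>0$, and there are $c,C>0$ such that the following hold for all sufficiently large $M$ and all $T>T_*$ sufficiently close to $T_*$.
\begin{enumerate}
\item[(i)] In every dimension,
$$\tau(M)-T_*\le CM^{-1/\beta}\quad\mbox{and}\quad \alpha(T)\le C(T-T_*)^{-\beta}.$$
\item[(ii)] If $N=1$, then also
$$\tau(M)-T_*\ge cM^{-1/\beta}\quad\mbox{and}\quad \alpha(T)\ge c(T-T_*)^{-\beta}.$$
\item[(iii)] If $N\in\{2,3\}$ and $\omega$ has a smooth boundary, then the inequalities in (ii) hold with $\beta$ replaced by some $\beta_0\in(0,\beta]$.
\end{enumerate}
In cases (ii) and (iii), no control in $\mathcal U$ reaches the target at time $T_*$.
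\end{theorem}

In one dimension the exponent therefore depends on $p$ alone. For the cubic absorption, $\alpha(T)\asymp(T-T_*)^{-5/2}$.

The equivalence of the two problems for linear heat equations is treated in \cite{WZ,QW}. The limit $\tau(M)\to0$ in \cite{Yu} rests on the approximate controllability theorem of \cite{FPZ}. It has long been known that the universal bounds of Keller and Osserman \cite{Ke,Os} obstruct controllability under strong absorption and lead to waiting times \cite{DR,FZ,AT}; we make no claim of novelty for $T_*>0$. For absorptions that are logarithmic perturbations of a linear one, the threshold for small-time null controllability was recently shown to be attained at $y\log^2(2+|y|)$ \cite{CEM}. These works decide whether a target can be reached, and we know of no estimate of the cost near a waiting time caused by absorption. The closest study seems to be that of Lissy \cite{Li}, on a linear equation whose minimal null control time comes from a fixed control profile. There the cost can blow up arbitrarily fast, and for a class of profiles it is bounded by $\exp(C/(T-T_0))$, where $T_0$ is the minimal time. Theorem \ref{main} shows that at the waiting time of (\ref{eq}) the blow-up is only polynomial.

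The value of $\beta$ can be read from a boundary layer. At distance $\delta$ from $\omega$ a state is at most of order $\delta^{-q}$. Producing such a state at $\partial\omega$ takes a force of order $\delta^{-q-2}$ in a layer of width $\delta$, and this force has $L^2$-norm $\delta^{-\beta}$. We prove (i) by dilating an arbitrary trajectory, a device familiar from the uniqueness theory of large solutions in star-shaped domains \cite{Is}.

The difficulty lies in (ii), because neither the optimal states nor their adjoint states need have a sign. The adjoint equation has a time-dependent potential of size up to $(q+1)(q+2)x^{-2}$ at distance $x$ from $\omega$, and we must show that its solution cannot vanish faster than $x^{q+2}$. The main tool is Proposition \ref{sign}: for any measurable potential with $0\le V\le Ax^{-2}$, a nonzero solution which vanishes at $x=0$ has a strict sign near $x=0$ during some time interval. Its proof combines the zero number \cite{Ma,An} with a Carleman inequality and a dimension count in the spirit of \cite{CM}. For bounded potentials, the link between zero numbers and decay rates appears in \cite{CLM}. Nodal arguments have also been used recently to control the heat equation with a cubic source \cite{LW}. For other unique continuation results with inverse square potentials, see \cite{BGM,SV}.

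Section 2 contains the estimates on the state and the results on linear equations. Theorem \ref{main} is proved in Section 3, and the Carleman inequality in the appendix.

\section{Preliminaries}
We assume $(A_1)$ and $(A_2)$ throughout. Put
$$
d(x)=\mathrm{dist}(x,\omega),\qquad G=\Omega\setminus\overline\omega,\qquad G_\varepsilon=\{x\in\Omega:d(x)>\varepsilon\},\qquad h(t)=e^{t\triangle}y_0 .
$$
Constants $c,C$ may depend on $\Omega,\omega,p,r,y_0$, but never on the control.

By monotone operator theory \cite{Br}, (\ref{eq}) has a unique solution, which belongs to $H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H_0^1)$ for all $T$, and the comparison principle holds. If $w$ is a bounded function in the same space, the monotonicity of $f$ gives
\begin{equation}\label{stab}
\|y(T;u)-w(T)\|\le\|y_0-w(0)\|+\int_0^T\|w_t-\triangle w+f(w)-\chi_\omega u\|\,dt .
\end{equation}
If $u=0$ on $(t,t+s)$, then
\begin{equation}\label{decay}
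\|y(t+s;u)\|\le e^{-\lambda_1s}\|y(t;u)\|,
\end{equation}
where $\lambda_1$ is the first Dirichlet eigenvalue of $-\triangle$. Solutions of linear equations are understood in the strong sense, with $w_s$ and $D^2w$ locally in $L^2$. We use the following theorem from \cite{SS}.
\vskip 5pt
\noindent$(UC)$ Let $J$ be an open interval, $O$ a connected open set and $V\in L^\infty_{loc}(J\times O)$. If a solution of $w_s-\triangle w+Vw=0$ in $J\times O$ vanishes in $J\times O'$ for some nonempty open $O'\subset O$, then $w\equiv0$.
\vskip 5pt

The first lemma collects bounds on the state.

\begin{lemma}\label{apriori}
Let $u\in\mathcal U$ and $y=y(\cdot;u)$. On the time interval $I_0=[0,T_*+1]$ the following hold.
\begin{enumerate}
\item[(a)] $|y|\le Cd^{-q}$ in $G$, and $|\nabla(y-h)|\le Cd^{-q-1}$ where $0<d<\frac12\mathrm{dist}(\omega,\partial\Omega)$.
\item[(b)] For each $\varepsilon>0$, $y$ is bounded independently of $u$ in $L^2(I_0;H^2(G_\varepsilon))$, $L^\infty(I_0;H^1(G_\varepsilon))$ and $H^1(I_0;L^2(G_\varepsilon))$.
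\item[(c)] If $N\le3$ and $\|u\|_{\mathcal U}\le M$, then $|y|\le C(1+M)$. For large $M$,
\begin{equation}\label{sup}
|y|\le C\delta^{-q}\quad\mbox{in }\Omega,\qquad\mbox{where }\ \delta=M^{-1/(q+2-N/2)} .
\end{equation}
\end{enumerate}
Moreover, $T_*>0$.
\end{lemma}
\begin{proof}
Let $x_0\in G$ and $R<d(x_0)$. The function $|y|$ is dominated by the solution of the linear heat equation with data $|y_0|$ and $\chi_\omega|u|$, so it is bounded in $B(x_0,R)\cap\Omega$. Since $pq=q+2$, the function
$$\|y_0\|_{L^\infty}+C_0R^q(R^2-|x-x_0|^2)^{-q}$$
is a supersolution in this ball for a suitable $C_0=C_0(N,p)$. Comparison gives $|y|\le Cd^{-q}$. Next, $y-h$ has zero initial value and solves the heat equation in $G$ with a source bounded by $Cd^{-q-2}$. The interior gradient estimate at scale $d/2$ completes (a).

For (b), use (a) and the local energy estimate, and then apply maximal $L^2$-regularity to $\zeta y$, where $\zeta$ is a cutoff function vanishing near $\overline\omega$. In particular, $\|y(t)-y_0\|_{L^2(G_\varepsilon)}\le C_\varepsilon\sqrt t$. The set $\partial\omega$ has measure zero by $(A_1)$, so $\|y_0\|_{L^2(G_\varepsilon)}>r$ for small $\varepsilon$. Hence $T_*>0$.

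For (c), let $K\ge\|y_0\|_{L^\infty}$ and solve $z_t-\triangle z+K^{p-1}z=\chi_\omega|u|$ with zero initial and boundary values. Then $K+z$ is a supersolution, and so
$$
|y|\le K+CM\int_0^\infty s^{-N/4}e^{-K^{p-1}s}ds=K+CMK^{-(p-1)(1-N/4)} .
$$
Take $K=\|y_0\|_{L^\infty}$ for the first bound and $K=\delta^{-q}$ for the second.
\end{proof}

The next lemma replaces an arbitrary control by one of norm $O(\delta^{-\beta})$, at the price of an error $O(\delta)$.

\begin{lemma}\label{dil}
There are $a,\delta_0,C>0$ with the following property. For all $T\in[T_*,T_*+1]$, $u\in\mathcal U$ and $\delta\in(0,\delta_0]$, there is $v\in\mathcal U$ with $\|v\|_{\mathcal U}\le C\delta^{-\beta}$ and
\begin{equation}\label{dil1}
\big\|y\big((1+\delta)^{-2}T;v\big)\big\|\le(1+C\delta)\|y(T;u)\|_{L^2(G_{a\delta})}+C\delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $\omega_j$ be star-shaped with respect to $B(x_j,4a)$. Choose $X\in C_c^\infty(\Omega;\mathbb{R}^N)$ with $X(x)=x-x_j$ in a neighbourhood $O_j$ of $\overline\omega_j$. For small $\delta$, the map $\Theta=\mathrm{id}+\delta X$ is a diffeomorphism of $\overline\Omega$. On $O_j$ it is the dilation with center $x_j$ and ratio $\lambda=1+\delta$. By $(A_1)$,
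\begin{equation}\label{star}
\{d<4a\delta\}\subset\Theta(\omega),\qquad|\Theta(\omega)\setminus\omega|\le C\delta .
\end{equation}
Take a smooth $\eta$ with $0\le\eta\le1$, $\eta=0$ on $\{d\le a\delta\}$, $\eta=1$ on $\{d\ge3a\delta\}$, and $|D^i\eta|\le C\delta^{-i}$ for $i=1,2$. By (\ref{star}), $\zeta=\eta\circ\Theta$ equals $1$ near $\Omega\setminus\omega$. Write $y=y(\cdot;u)$ and $T'=\lambda^{-2}T$, and define, for $t\in[0,T']$,
$$
\tilde y(t,x)=\lambda^qy(\lambda^2t,\Theta(x)),\qquad \tilde h(t)=(1-t/T')h(t),\qquad w=\zeta\tilde y+(1-\zeta)\tilde h .
$$
We estimate $F=w_t-\triangle w+f(w)$ separately in $\omega$ and in $G$.

The set $S=\omega\cap\mathrm{supp}\,\zeta$ has measure at most $C\delta$, and $a\delta\le d\circ\Theta\le C\delta$ on $S$. By scale invariance, $\tilde y$ solves the uncontrolled equation on $S$. Thus in $\omega$
$$
F=f(w)-\zeta f(\tilde y)-(1-\zeta)h/T'-2\nabla\zeta\cdot\nabla(\tilde y-\tilde h)-(\tilde y-\tilde h)\triangle\zeta .
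$$
Lemma \ref{apriori}(a) and the inequality $\|\nabla h(t)\|\le\|\nabla y_0\|$ give $|\tilde y|\le C\delta^{-q}$ on $S$ and $\|\nabla(\tilde y-\tilde h)(t)\|_{L^2(S)}\le C\delta^{-q-1/2}$. Since $h$ is bounded, it follows that $\|F(t)\|_{L^2(\omega)}\le C\delta^{-q-3/2}$. We set $v=\chi_\omega F$ on $(0,T')$ and $v=0$ afterwards.

In $G$ we have $w=\tilde y$ and
$$
F=\lambda^q\big[\lambda^2(\triangle y)\circ\Theta-\triangle(y\circ\Theta)\big],
$$
where $y$ is taken at time $\lambda^2t$. This vanishes in the sets $O_j$, and elsewhere it is bounded by $C\delta(|\nabla y|+|D^2y|)\circ\Theta$. Lemma \ref{apriori}(b) therefore gives $\int_0^{T'}\|F\|_{L^2(G)}dt\le C\delta$.

Finally, $w(0)-y_0=\zeta(\lambda^qy_0\circ\Theta-y_0)$ has norm at most $C\delta\|y_0\|_{H^1}$, and $w(T')=\lambda^q(\eta y(T))\circ\Theta$. Now (\ref{stab}) yields (\ref{dil1}).
\end{proof}

\begin{corollary}\label{cor}
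There are $T_1\in(T_*,T_*+1)$ and $\varepsilon_1,c>0$ such that, for all $T\in[T_*,T_1]$ and $u\in\mathcal U$,
\begin{equation}\label{noconc}
\|y(T;u)\|_{L^2(G_{\varepsilon_1})}\ge r/2
\end{equation}
and
\begin{equation}\label{gap}
T-T_*\ge c\,(r-\|y(T;u)\|).
\end{equation}
\end{corollary}
\begin{proof}
Fix $\delta\le\delta_0$ with $(1+C\delta)r/2+C\delta\le r$. Take $\varepsilon_1=a\delta$ and $T_1<(1+\delta)^2T_*$. If (\ref{noconc}) failed, (\ref{dil1}) would show that the target is reached before $T_*$.

For (\ref{gap}), we may assume that $\sigma=r-\|y(T;u)\|$ is positive. Apply (\ref{dil1}) with $\delta=c'\sigma$, where $c'$ is a small constant. The right side is at most $r$, so $T\ge(1+\delta)^2T_*\ge T_*+2c'T_*\sigma$.
\end{proof}

We turn to linear equations. In the next lemma, either $\omega$ has a smooth boundary and $z$ is the signed distance to $\partial\omega$, positive in $G$, or $N=1$ and $z(x)=x$.

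\begin{lemma}\label{uc}
For each $A>0$ there is $k=k(A)>0$ with the following property. Let $J$ be an open interval, $\ell>0$ and $\varepsilon_n\downarrow0$. Let $\psi_n$ be uniformly bounded solutions of
$$
\partial_s\psi_n-\triangle\psi_n+V_n\psi_n=0,\qquad|V_n|\le A(z+\varepsilon_n)^{-2},\qquad\mbox{in }J\times\{-\varepsilon_n<z<\ell\},
$$
which converge to $\psi$ locally uniformly in $J\times\{0<z<\ell\}$. If
$$\|\psi_n\|_{L^2(J\times\{-\varepsilon_n<z<0\})}=O(\varepsilon_n^k),$$
then $\psi=0$ in $J\times\{0<z<\ell'\}$ for some $\ell'>0$.
\end{lemma}
\begin{proof}
Let $[s_1,s_2]\subset J$, and put
$$
\xi=z+\varepsilon,\qquad\theta(s)=\frac1{(s-s_1)(s_2-s)},\qquad\phi=-m\log\xi-\mu\theta(s)\sqrt\xi .
$$
In the appendix we find $\ell_1>0$, depending only on $z$, and $\mu_0=\mu_0(s_1,s_2)$ such that
\begin{equation}\label{carl}
m^3\int_{s_1}^{s_2}\!\!\int\xi^{-4}e^{2\phi}g^2\le10\int_{s_1}^{s_2}\!\!\int e^{2\phi}|g_s-\triangle g|^2 .
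\end{equation}
This holds whenever $m\ge10$, $\mu\ge\mu_0$, $0<\varepsilon<\ell_1$, the functions $g,g_s,D^2g$ are in $L^2$, and $g$ is supported in $x$ in a compact subset of $\{-\varepsilon<z<\ell_1\}$.

We may assume $\ell\le\ell_1$. Take $m=10+4A$, $k=m+3$, $\varepsilon=\varepsilon_n$ and $g=\zeta_n\psi_n$. Here $\zeta_n$ is a cutoff function of $z$ which equals $1$ on $[-\varepsilon_n/3,\ell/2]$ and is supported in $[-2\varepsilon_n/3,3\ell/4]$. Since $m^3\ge40A^2$, the term containing $V_n$ is absorbed by the left side of (\ref{carl}).

By Caccioppoli's inequality, the commutator $[\triangle,\zeta_n]\psi_n$ has $L^2$-norm $O(\varepsilon_n^{k-2})$ in $(s_1,s_2)\times\{z<0\}$, and $e^\phi\le C\varepsilon_n^{-m}$ on this part of its support. This contribution tends to zero. In $\{z\ge\ell/2\}$ the commutator is bounded in $L^2$. Letting $n\to\infty$ and writing $\theta_0=\min\theta$, we obtain
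$$
\int_{s_1}^{s_2}\!\!\int_{\{0<z<\ell/2\}}e^{-2\mu\theta\sqrt z}\,\psi^2\le Ce^{-2\mu\theta_0\sqrt{\ell/2}},
$$
with $C$ independent of $\mu$. Letting $\mu\to\infty$ shows that $\psi=0$ where $\theta\sqrt z<\theta_0\sqrt{\ell/2}$ and $0<z<\ell/2$. In particular, $\psi=0$ for $s=(s_1+s_2)/2$ and $0<z<\ell/2$. Every point of $J$ is such a midpoint.
\end{proof}

For the rest of this section, $N=1$ and $A>0$ is fixed. A \emph{regular solution} in $J\times(0,\ell)$ is a function $w$ which is continuous on $J\times[0,\ell)$ and satisfies
\begin{equation}\label{lin}
w_s-w_{xx}+Vw=0,\qquad w(s,0)=0,
\end{equation}
for some measurable $V$ with $0\le V(s,x)\le Ax^{-2}$. We say that $w$ is \emph{signed} if it has no zero in $I\times(0,x_0]$ for some nondegenerate compact interval $I\subset J$ and some $x_0\in(0,\ell)$.

Since $V\ge0$, the weak and strong maximum principles apply. Also, $|w|$ is a subsolution of the heat equation that vanishes at $x=0$. Hence
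\begin{equation}\label{lip}
|w(s,x)|\le Cx\,\|w\|_{L^2(J\times(0,\ell))}\qquad\mbox{for }s\in J,\ s\ge s',\ x\le\ell',
\end{equation}
whenever $s'>\inf J$ and $\ell'<\ell$. Combining this with interior estimates, we see that an $L^2$-bounded sequence of regular solutions has a subsequence converging uniformly on all such smaller rectangles. The limit is a regular solution, whose potential is a local weak-star limit of the potentials.

The property of being signed is stable, and it gives a lower bound of Hopf type.

\begin{lemma}\label{hopf}
Let $w_n,w$ be regular solutions with $w_n\to w$ uniformly on compact subsets of $J\times[0,\ell)$. Suppose that $w$ has no zero in $I\times(0,x_0]$, where $I\subset J$ is a nondegenerate compact interval. Then there are a nondegenerate compact interval $I'\subset I$ and $x_0'\in(0,x_0]$ such that $w_n$ has no zero in $I'\times(0,x_0']$ for all large $n$.

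Suppose in addition that the potentials of $w_n$ satisfy
\begin{equation}\label{sharpV}
V_n\le m(m-1)x^{-2}+Bx^{\nu-2}
\end{equation}
with fixed $m>1$ and $B,\nu>0$. Then we can arrange that $|w_n|\ge cx^m$ in $I'\times(0,x_0']$, with $c>0$ independent of $n$.
\end{lemma}
\begin{proof}
We may assume $w>0$ and $x_0\le1$. Write $I=[s_1,s_2]$, $s'=(s_1+s_2)/2$ and $L_n=\partial_s-\partial_x^2+V_n$. Fix $b\ge4$ with $b(b-1)\ge A+1$, so that $L_nx^b\le-x^{b-2}$. We use the inequality
\begin{equation}\label{elem}
\kappa x^{-b_1}+x^{b_2}\ge\kappa^{b_2/(b_1+b_2)}\qquad(\kappa\ge0,\ \ x,b_1,b_2>0),
\end{equation}
which follows by comparing $x$ with $\kappa^{1/(b_1+b_2)}$.

For $W=x^b-\kappa(s)\sqrt x$ with $\kappa\ge0$, we have
$$
L_nW\le\sqrt x\,\big(-\kappa'-\tfrac14\kappa x^{-2}-x^{b-5/2}\big).
$$
Let $\vartheta=(b-\frac52)/(b-\frac12)\in(0,1)$. Choose the solution of $\kappa'=-\frac14\kappa^\vartheta$ which is positive before $s'$ and zero from $s'$ on. Then $L_nW\le0$ by (\ref{elem}).

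For some $x_1\in(0,x_0)$ we have $W(s_1,x)\le-\frac12\kappa(s_1)\sqrt x$ on $(0,x_1]$. By (\ref{lip}) and uniform convergence,
$$w_n(s_1,x)\ge-\min\{Cx,o(1)\}\ge-o(1)\sqrt x\qquad\mbox{on }(0,x_1].$$
On $\{s_1\}\times[x_1,x_0]$ and on $I\times\{x_0\}$, we have $w_n\ge c\ge cW$ for some $c>0$ and all large $n$. Thus $w_n\ge cW$ on the parabolic boundary of $I\times(0,x_0)$ for large $n$. The maximum principle gives
\begin{equation}\label{xb}
w_n\ge cx^b\qquad\mbox{in }[s',s_2]\times(0,x_0].
\end{equation}

Now assume (\ref{sharpV}). We may take $\nu\le1$ and $b>m+2$. Let $P=x^m+Dx^{m+\nu}$. Choose $D$ large, and then $x_0'\le x_0$ so that $Dx^\nu\le1$ on $(0,x_0']$. Then $P\le2x^m$ and $-P''+V_nP\le-x^{m+\nu-2}$ on this interval. For $W=x^b+\kappa(s)P$ with $\kappa,\kappa'\ge0$,
$$
L_nW\le x^m\big(2\kappa'-\kappa x^{\nu-2}-x^{b-m-2}\big).
$$
By (\ref{elem}), this is nonpositive if $\kappa'=\frac12\kappa^{\vartheta}$, where now $\vartheta=(b-m-2)/(b-m-\nu)\in(0,1)$. Choose the solution which vanishes at $s'$ and is positive afterwards. By (\ref{xb}) and the maximum principle, $w_n\ge c'W\ge c'\kappa(s)x^m$ in $[s',s_2]\times(0,x_0']$, with $c'>0$ independent of $n$.
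\end{proof}

Let $Z(g)$ be the number of strict sign changes of a continuous function $g$ on an interval. It is lower semicontinuous under pointwise convergence. We need two classical facts.
\vskip 5pt
\noindent$(Z_1)$ Let a regular solution $w$ be continuous on $[s_1,s_2]\times[0,x_*]$, and let $w(\cdot,x_*)$ be either identically zero or nowhere zero. Then $Z(w(s,\cdot))$ is nonincreasing in $s$ \cite{Ma}. The singularity of $V$ does not affect the usual proof. Indeed, by the maximum principle, each point where $w\neq0$ is joined to any earlier time level by a curve in $\{w\ne0\}$ lying between the two levels, and curves of opposite signs cannot cross.
\vskip 5pt
\noindent$(Z_2)$ Let $w$ solve $w_s-w_{xx}+Vw=0$ in a rectangle, with $V$ bounded and with no zero on the two lateral sides. Then $w(s,\cdot)$ has finitely many zeros at each time after the initial one, and these zeros are all simple except at countably many times \cite[Theorem D]{An}.

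\begin{proposition}\label{sign}
Every regular solution $w\not\equiv0$ is signed.
\end{proposition}
\begin{proof}
The proof has four steps.
\vskip 5pt
\emph{Step 1. A regular solution $v\not\equiv0$ with $Z(v(s,\cdot))<\infty$ for all $s$ is signed.}
\vskip 5pt
Restrict to a time interval on which $v(s,\cdot)\not\equiv0$ for every $s$. This interval is covered by the closed sets $\{s:\pm v(s,\cdot)\ge0\mbox{ on }(0,1/i)\}$, $i\in\mathbb N$. By Baire's theorem we may assume that $v\ge0$ in $J'\times(0,1/i)$ for an open interval $J'$. By $(UC)$, $v$ is positive at some point of this rectangle. By the strong maximum principle, it is positive on $(0,1/i)$ at all later times in $J'$.
\vskip 5pt
\emph{Step 2. A nonzero blow-up limit of $w$.}
\vskip 5pt
Changing the sign of $w$ if necessary, choose $x_*\in(0,\ell)$ and $[s_1,s_2]\subset J$ with $w(\cdot,x_*)>0$ on $[s_1,s_2]$. Let $k=k(A)$ be given by Lemma \ref{uc}. We claim that, for some $s_0\in(s_1,s_2)$,
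\begin{equation}\label{order}
\sup_{0<x<x_*}x^{-k}|w(s_0,x)|=\infty .
\end{equation}
Otherwise Baire's theorem gives $|w|\le Cx^k$ in $J'\times(0,x_*)$ for some open interval $J'\subset(s_1,s_2)$. Lemma \ref{uc}, applied to $\psi_n(s,x)=w(s,x+1/n)$, and $(UC)$ then give $w=0$ in $J'\times(0,\ell)$. This contradicts $w(\cdot,x_*)>0$.

For large $j$, put
$$
Q_j=(s_0-4^{-j},s_0)\times(0,2^{-j}),\qquad|v|_j=2^{3j/2}\|v\|_{L^2(Q_j)} .
$$
The class of regular solutions is invariant under parabolic scaling. So (\ref{lip}) and (\ref{order}) show that the sequence $2^{kj}|w|_j$ is unbounded. By taking the indices $j+1$ at which it reaches a new maximum, we find infinitely many $j$ with
\begin{equation}\label{doub}
|w|_{j+1}\ge2^{-k(j+1)}\quad\mbox{and}\quad|w|_j\le2^k|w|_{j+1}.
\end{equation}
For these $j$, and any function $v$ on $Q_j$, define
$$
(\mathcal R_jv)(s,x)=\frac{v(s_0+4^{-j}s,\,2^{-j}x)}{|w|_{j+1}},\qquad(s,x)\in(-1,0)\times(0,1).
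$$
The regular solutions $\mathcal R_jw$ are bounded in $L^2$ by (\ref{doub}). Along a subsequence they converge, uniformly on smaller rectangles, to a regular solution $\hat w$. Their $L^2$-norms on $(-\frac14,0)\times(0,\frac12)$ all equal $2^{-3/2}$, so $\hat w\not\equiv0$.
\vskip 5pt
\emph{Step 3. Solutions with few sign changes which are much smaller than $w$ in $Q_j$.}
\vskip 5pt
Let $V$ be the potential of $w$. Let $E$ be the space of solutions of (\ref{lin}) on $[s_1,s_2]\times[0,x_*]$, with this $V$, which vanish at $x=x_*$ and satisfy
$$v(s_1,x)=x(x_*-x)P(x)$$
for a polynomial $P$ of degree less than $n$. Such solutions are obtained by truncating $V$, and they are unique by the maximum principle. Thus $\dim E=n$. By $(Z_1)$, $Z(v(s,\cdot))<n$ for all $v\in E$ and all $s$.

After rescaling, the restrictions to $Q_{j+1}$ of the regular solutions with $|v|_j\le1$ lie in one compact subset of $L^2$, which depends only on $A$. Consider the restriction map from $(E|_{Q_j},|\cdot|_j)$ to $(E|_{Q_{j+1}},|\cdot|_{j+1})$. Its $i$-th singular value is bounded by the corresponding Kolmogorov width $e_i$ of this compact set. The numbers $e_i$ are independent of $j$ and $n$, and $e_i\to0$. Fix $n$ so large that $(e_1\cdots e_n)^{1/n}\le2^{-k-1}$.

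Let $D_j$ be the Gram determinant, for $|\cdot|_j$, of a fixed basis of $E$. Then
$$D_{j+1}\le(e_1\cdots e_n)^2D_j ;$$
if $D_j=0$, both sides vanish. The least eigenvalue of the Gram matrix is at most $D_j^{1/n}\le C4^{-(k+1)j}$. Hence there are $v_j\in E$, with coefficient vectors of length one, such that $|v_j|_j\le C2^{-(k+1)j}$. By (\ref{doub}) and (\ref{lip}),
\begin{equation}\label{small}
\mathcal R_jv_j\to0\quad\mbox{locally uniformly in }(-1,0)\times(0,1).
\end{equation}
Passing to a further subsequence, we may assume $v_j\to v$ in $E$, with $v(s_1,\cdot)\not\equiv0$.
\vskip 5pt
\emph{Step 4. Conclusion.}
\vskip 5pt
By Step 1, $v$ is signed in $(s_1,s_0)\times(0,x_*)$. By Lemma \ref{hopf}, we can fix $\varepsilon>0$ such that $W=v+\varepsilon w$ is also signed there. Put $W_j=v_j+\varepsilon w$. A second use of Lemma \ref{hopf} gives an interval $I\subset(s_1,s_0)$ and $x_0>0$ such that $W$, and $W_j$ for all large $j$, have no zero in $I\times(0,x_0]$. On $x=x_*$, all these functions equal $\varepsilon w>0$.

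By $(Z_2)$, there is $s_3\in I$ at which $W(s_3,\cdot)$ has finitely many zeros in $[x_0,x_*]$, all of them simple. Let $Z_0$ be their number. The functions $W_j(s_3,\cdot)$ converge to $W(s_3,\cdot)$ uniformly on $[x_0,x_*]$ and in $C^1_{loc}(0,x_*)$. So $Z(W_j(s_3,\cdot))\le Z_0$ for large $j$. By $(Z_1)$, the same bound holds at all times in $[s_3,s_0]$.

By (\ref{small}), $\mathcal R_jW_j\to\varepsilon\hat w$. Therefore $Z(\hat w(s,\cdot))\le Z_0$ for all $s\in(-1,0)$, and $\hat w$ is signed by Step 1. By Lemma \ref{hopf}, $\mathcal R_jw$ is signed for some $j$. Hence $w$ is signed.
\end{proof}

\section{The proof of the main result}
The lower bounds will follow from an observation inequality for adjoint states (Theorem \ref{obs}). Let $N\le3$. Given $T$ and $u$, the state $y=y(\cdot;u)$ is bounded by Lemma \ref{apriori}(c). We define the adjoint state $\psi$, in the reversed time $s=T-t$, by
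\begin{equation}\label{adj}
\begin{cases}
\psi_s-\triangle\psi+f'(y(T-s))\psi=0&\mbox{in }\Omega\times(0,T),\\
\psi=0&\mbox{on }\partial\Omega\times(0,T),\\
\psi(0)=y(T)&\mbox{in }\Omega.
\end{cases}
\end{equation}
Since $f\in C^1$ and the states are locally uniformly bounded with respect to the control, linearization gives, for every $v\in\mathcal U$,
\begin{equation}\label{deriv}
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\frac12\|y(T;u+\varepsilon v)\|^2=\int_0^T\langle\chi_\omega\psi(s),v(T-s)\rangle\,ds .
\end{equation}

\begin{theorem}\label{obs}
Assume $(A_1)$ and $(A_2)$. Let $N=1$, or let $N\in\{2,3\}$ and $\omega$ have a smooth boundary. There are $c,M_0>0$ and $\beta_0\in(0,\beta]$, with $\beta_0=\beta$ when $N=1$, such that
\begin{equation}\label{obs1}
\int_0^T\|\chi_\omega\psi(s)\|\,ds\ge cM^{-1-1/\beta_0}
\end{equation}
whenever $T\in[T_*,T_1]$, $M\ge M_0$, $\|u\|_{\mathcal U}\le M$ and $\|y(T;u)\|\le r$.
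\end{theorem}
\begin{proof}
We first choose $\beta_0$ for $N=2,3$. Let $\delta$ be as in (\ref{sup}). By Lemma \ref{apriori}(a) and (c), there is $A$, independent of $M$ and $u$, such that
$$0\le f'(y)\le A(z+\delta)^{-2}\qquad\mbox{in }\{z>-\delta\}.$$
Let $k=k(A)$ be given by Lemma \ref{uc}. Choose $\beta_0\le\beta$ so small that $M^{-1-1/\beta_0}\le\delta^{2k}$ for $M\ge1$.

Suppose that the theorem is false. Then there are $T_n$, $u_n$ and $M_n\to\infty$ satisfying its hypotheses, for which
\begin{equation}\label{contra}
\int_0^{T_n}\|\chi_\omega\psi_n(s)\|\,ds=o(M_n^{-1-1/\beta_0}).
\end{equation}
We write $y_n$, $\delta_n$ and $V_n(s)=f'(y_n(T_n-s))$ for the associated quantities.
\vskip 5pt
\emph{Step 1. The adjoint states have a nonzero limit in $G$.}
\vskip 5pt
Since $V_n\ge0$, we have $\|\psi_n(s)\|\le r$ and $|\psi_n(s)|\le Cs^{-N/4}$. The $V_n$ are locally uniformly bounded in $G$. Along a subsequence, $\psi_n$ therefore converges locally uniformly in $(0,T_*)\times G$ to a solution $\psi$ of a heat equation with a locally bounded potential.

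By Lemma \ref{apriori}(b) and (\ref{noconc}), we may also assume that $y_n(T_n)$ converges in $L^2(G_{\varepsilon_1})$ to a nonzero function. Choose $\varphi\in C_c^\infty(G_{\varepsilon_1})$ with $\langle\psi_n(0),\varphi\rangle\to1$. We have
$$\Big|\frac d{ds}\langle\psi_n,\varphi\rangle\Big|=|\langle\psi_n,\triangle\varphi-V_n\varphi\rangle|\le C,$$
so $\langle\psi(s),\varphi\rangle\ge\frac12$ for small $s$. Fix an open interval $J$ of such times with $\overline J\subset(0,T_*)$. The $\psi_n$ are uniformly bounded in $J\times\Omega$. Since $\Omega$ is connected, every component of $G$ meets every neighbourhood of $\partial\omega$. By $(UC)$,
\begin{equation}\label{nonzero}
\psi\not\equiv0\quad\mbox{in }J\times\{0<d<\ell\}\quad\mbox{for every }\ell>0 .
\end{equation}
\vskip 5pt
\emph{Step 2. The case $N=2,3$.}
\vskip 5pt
By (\ref{contra}) and $\|\psi_n(s)\|\le r$, we have $\|\psi_n\|_{L^2(J\times\omega)}=O(\delta_n^k)$. Lemma \ref{uc} with $\varepsilon_n=\delta_n$ contradicts (\ref{nonzero}).
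\vskip 5pt
\emph{Step 3. The case $N=1$.}
\vskip 5pt
Now $M_n=\delta_n^{-\beta}$, and (\ref{contra}) reads
\begin{equation}\label{contra1}
\int_0^{T_n}\|\chi_\omega\psi_n(s)\|\,ds=o(\delta_n^{q+5/2}).
\end{equation}
By (\ref{nonzero}), after a translation and possibly a reflection, there is $\ell>0$ such that $(-\ell,0)\subset\omega$, $(0,2\ell]\subset G$ and $\psi\not\equiv0$ in $J\times(0,\ell)$. Let
$$\Phi(x)=\big(q(q+1)\big)^{1/(p-1)}x^{-q},\qquad\mbox{so that }\ \Phi''=\Phi^p .$$
By (\ref{sup}), $|y_n|\le\Phi(c_1\delta_n)$ for some $c_1>0$. By (\ref{contra1}) and the Cauchy--Schwarz inequality in $x$, we can choose $\varepsilon_n\in(c_1\delta_n/2,c_1\delta_n)$ with
\begin{equation}\label{trace}
\int_J|\psi_n(s,-\varepsilon_n)|\,ds=o(\varepsilon_n^{q+2}).
\end{equation}
We translate $y_n$, $V_n$ and $\psi_n$ so that the point $-\varepsilon_n$ becomes the origin, and keep the same names. The translated $\psi_n$ still converge to $\psi$. In $(0,\ell]$ the control now acts only on $(0,\varepsilon_n)$, where $|y_n|\le\Phi(\varepsilon_n)\le\Phi(x)$.

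Choose $K$, independent of $n$, which bounds $|y_0|$ and $|y_n(\cdot,\ell)|$. Comparison with the supersolution $\Phi+K$ on $(\varepsilon_n,\ell)$ gives $|y_n|\le\Phi+K$ on all of $(0,\ell)$. Since $pq=q+2$,
\begin{equation}\label{Vn}
0\le V_n\le p(\Phi+K)^{p-1}\le(q+2)(q+1)x^{-2}+Bx^{q-2}\qquad\mbox{for }0<x<\ell,
\end{equation}
with $B$ independent of $n$. In particular, $V_n\le Ax^{-2}$ for a fixed $A$.

Let $g_n$ be the bounded solution of $\partial_sg_n-\partial_x^2g_n+V_ng_n=0$ in $J\times(0,\ell)$ with
$$g_n(s,0)=\psi_n(s,0),\qquad g_n(s,\ell)=0,\qquad g_n(\inf J,x)=0.$$
The $g_n$ are uniformly bounded. Moreover, $|g_n|$ is dominated by the convolution in time of $\chi_J|\psi_n(\cdot,0)|$ with the kernel $(4\pi)^{-1/2}xs^{-3/2}e^{-x^2/4s}$, $s>0$. This kernel has integral one in $s$ and is at most $Cx^{-2}$. By (\ref{trace}), $g_n\to0$ locally uniformly in $J\times(0,\ell)$, and
\begin{equation}\label{gn}
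\sup_{0<x<\ell}\int_J|g_n(s,x)|\,ds=o(\varepsilon_n^{q+2}).
\end{equation}

The functions $w_n=\psi_n-g_n$ are uniformly bounded regular solutions. By (\ref{lip}), they converge to $\psi$ uniformly on compact subsets of $J\times[0,\ell)$, and $\psi$ is a regular solution. By Proposition \ref{sign}, $\psi$ is signed. Lemma \ref{hopf} and (\ref{Vn}) then give an interval $I\subset J$ and $x_0,c>0$ such that
$$|w_n|\ge cx^{q+2}\qquad\mbox{in }I\times(0,x_0]\mbox{ for all large }n .$$
Integrating over $I\times(0,\varepsilon_n)$ and using (\ref{contra1}) and (\ref{gn}), we obtain
$$
c'\varepsilon_n^{q+3}\le\int_I\!\int_0^{\varepsilon_n}(|\psi_n|+|g_n|)\le\varepsilon_n^{1/2}\,o(\delta_n^{q+5/2})+\varepsilon_n\,o(\varepsilon_n^{q+2})=o(\varepsilon_n^{q+3}).
$$
This contradiction finishes the proof.
\end{proof}

\begin{proof}[The proof of Theorem \ref{main}]
Lemma \ref{apriori} gives $T_*>0$.
\vskip 5pt
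\emph{Step 1. The upper bound for $\tau$.}
\vskip 5pt
Let $T\in(T_*,T_*+1)$, and choose $u$ with $\|y(T;u)\|\le r$. By Lemma \ref{dil}, a control of norm at most $C\delta^{-\beta}$ leads, before time $T$, to a state of norm at most $r+C_1\delta$. Switch the control off at that moment. By (\ref{decay}), the target is reached after an additional time of at most $C_1\delta/(\lambda_1r)$. The constants do not depend on $T$ or $u$, so we may let $T\downarrow T_*$. This gives $\tau(C\delta^{-\beta})\le T_*+C\delta$ for $\delta\le\delta_0$, which is the first inequality in (i).
\vskip 5pt
\emph{Step 2. The lower bounds for $\tau$.}
\vskip 5pt
Assume the hypotheses of (ii) or (iii). Let $M\ge M_0$ be so large that $\tau(M)<T_1$, and fix $T\in(\tau(M),T_1)$. Define
$$
\rho(M')=\min\{\|y(T;u)\|^2:\ \|u\|_{\mathcal U}\le M'\}.
$$
The minimum exists by the compactness argument in \cite[Lemma 2.1]{Yu}, because the states involved are uniformly bounded and $f$ is Lipschitz on their range. The function $\rho$ is nonincreasing, and $\rho(M)\le r^2$.

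Let $M'\in[M,2M]$, and let $u$ be a minimizer for $\rho(M')$. Put $v(T-s)=-\chi_\omega\psi(s)/\|\chi_\omega\psi(s)\|$, with $v=0$ where this is undefined. For $\varepsilon>0$ we have $\|u+\varepsilon v\|_{\mathcal U}\le M'+\varepsilon$. By (\ref{deriv}) and Theorem \ref{obs},
$$
\limsup_{\varepsilon\downarrow0}\frac{\rho(M'+\varepsilon)-\rho(M')}{\varepsilon}\le-2\int_0^T\|\chi_\omega\psi(s)\|\,ds\le-cM^{-1-1/\beta_0}.
$$
Since $\rho$ is nonincreasing,
$$\rho(2M)\le\rho(M)+\int_M^{2M}\rho'(M')\,dM'\le r^2-cM^{-1/\beta_0}.$$
Applying (\ref{gap}) to a minimizer for $\rho(2M)$ gives $T-T_*\ge c'M^{-1/\beta_0}$. Letting $T\downarrow\tau(M)$ proves the first inequality in (ii) and in (iii). In particular, $\tau(M)>T_*$ for all $M$, so no control reaches the target at time $T_*$.
\vskip 5pt
\emph{Step 3. The bounds for $\alpha$.}
\vskip 5pt
By the definitions and (\ref{decay}), $\tau(M)<T$ implies $\alpha(T)\le M$, and $\tau(M)>T$ implies $\alpha(T)\ge M$. Let $T>T_*$ be close to $T_*$. By Step 1, the first alternative holds for $M=(2C/(T-T_*))^{\beta}$. By Step 2, the second holds for $M=(c'/(2(T-T_*)))^{\beta_0}$. This proves the remaining inequalities.
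\end{proof}

\begin{remark}
The dimension $N=1$ is used in an essential way in Proposition \ref{sign}. We have not proved that $\beta_0=\beta$ is possible for $N=2,3$, and we have no lower bound for $N\ge4$. We also do not know whether (i) holds for an arbitrary smooth control region, or whether $(T-T_*)^\beta\alpha(T)$ has a limit when $N=1$.
\end{remark}

\section*{Appendix: The proof of (\ref{carl})}
\begin{proof}
We use the usual splitting of the conjugated operator, as in \cite{FI}. Take $\ell_1<\frac12$ so small that $z$ is smooth on $\{|z|\le\ell_1\}$. There $|\nabla z|=1$ and $D^2z\,\nabla z=0$. Put $v=e^\phi g$. Then $e^\phi(g_s-\triangle g)=\mathcal Sv+\mathcal Av$, where
$$
\mathcal Sv=-\triangle v-(|\nabla\phi|^2+\phi_s)v,\qquad\mathcal Av=v_s+2\nabla\phi\cdot\nabla v+(\triangle\phi)v .
$$
On the support of $g$, the weight $e^\phi$ vanishes to infinite order at $s=s_1,s_2$. Integration by parts, first for smooth $g$ and then by density, gives
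$$
2\iint\mathcal Sv\,\mathcal Av=\iint4D^2\phi(\nabla v,\nabla v)+\iint\Big(4D^2\phi(\nabla\phi,\nabla\phi)-\triangle^2\phi+\phi_{ss}+4\nabla\phi\cdot\nabla\phi_s\Big)v^2 .
$$
Let $\sigma=\mu\theta\sqrt\xi$ and $K=m+\sigma\ge10$. Then
$$
\nabla\phi=-\frac{m+\sigma/2}{\xi}\nabla z,\qquad D^2\phi=\frac{m+\sigma/4}{\xi^2}\nabla z\otimes\nabla z-\frac{m+\sigma/2}{\xi}D^2z .
$$
Hence, with $C$ depending only on $z$,
$$
4D^2\phi(\nabla\phi,\nabla\phi)\ge\frac{K^3}{4\xi^4},\qquad4D^2\phi\ge-\frac{CK}{\xi}\,\mathrm{Id},\qquad|\triangle^2\phi|\le\frac{(6+C\xi)K}{\xi^4}.
$$
Next, $|\theta'|\le C_1\theta^2$ and $|\theta''|\le C_1\theta^3$, where $C_1$ denotes constants depending on $s_2-s_1$. Since $\theta=\sigma/(\mu\sqrt\xi)$ and $\xi<1$, for $\mu\ge1$ we get
$$
|\phi_s|\le\frac{C_1K^2}{\mu\,\xi^2},\qquad|\phi_{ss}+4\nabla\phi\cdot\nabla\phi_s|\le\frac{C_1K^3}{\mu\,\xi^4}.
$$
It remains to estimate the gradient term. Multiplying $\mathcal Sv$ by $Kv/\xi$ gives
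$$
\iint\frac K\xi|\nabla v|^2=\iint\frac K\xi v\,\mathcal Sv+\iint\Big(\frac K\xi(|\nabla\phi|^2+\phi_s)+\frac12\triangle\frac K\xi\Big)v^2 .
$$
For $\mu\ge C_1$, Young's inequality therefore yields
$$
C\iint\frac K\xi|\nabla v|^2\le\iint|\mathcal Sv|^2+C'\iint\frac{K^3}{\xi^3}v^2 ,
$$
where $C'$ depends only on $z$. Collecting these estimates, and using $\xi<2\ell_1$ and $6K\le\frac6{100}K^3$, we obtain
$$
\iint e^{2\phi}|g_s-\triangle g|^2\ge\iint|\mathcal Sv|^2+2\iint\mathcal Sv\,\mathcal Av\ge\Big(\frac14-\frac6{100}-C''\ell_1-\frac{C_1}\mu\Big)\iint\frac{K^3}{\xi^4}v^2 ,
$$
with $C''$ depending only on $z$. The bracket is at least $\frac1{10}$ if $\ell_1$ is small and $\mu$ is large. Since $K\ge m$, (\ref{carl}) follows.
\end{proof}

\end{document}
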